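# Regression in random design: exact $\mathbb L^p$ rates without a smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression function on $[0,1]^d$ from a random design, with Gaussian noise of known level $\sigma\in[0,1]$, under the $\mathbb L^p$ risk ($1\le p<\infty$). The function lies in a Besov ball $B^s_{\pi,r}(R)$, with any $s>0$ and $\pi,r\ge1$, and in a ball of $\mathbb L^q$, $p\le q\le\infty$. It may be discontinuous and unbounded. The design density has a known positive lower bound and is either known or bounded above. We determine the minimax risk up to constants, uniformly in $\sigma$. A wavelet thresholding estimator attains it adaptively in $\pi,r,q$ and in $s$ below the order of the wavelet. For bounded functions of one variable with $s<1/\pi$ and $\sigma=1$, we also find the minimax exponent when the design density is unknown, bounded below, and bounded only in $\mathbb L^b$. Not knowing the design can then cost a power of $n$.

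**Key Words:** Minimax, wavelet thresholding, random design, Besov spaces, unbounded regression functions.

**AMS subject classification:** Primary: 62G08; Secondary: 62C20.

## 1 Motivation

Consider $n$ independent observations
$$Y_i=f(X_i)+\sigma z_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ have density $g$ on $[0,1]^d$, the $z_i$ are standard Gaussian and independent of the design, and $\sigma\in[0,1]$ is known. An estimator $\hat f$ is judged by $\mathbb E\|\hat f-f\|_p^p$, where the norm refers to Lebesgue measure.

For $d=\sigma=1$, Chesneau (2006, Theorem 3.1; see also 2007) bounds this risk over $B^s_{\pi,r}(R)$ for a block thresholding estimator. The rates are optimal up to logarithmic factors. He assumes that $g$ is known and bounded below, and that
$$\|f\|_\infty\le C_*,\qquad s>\frac12+\frac1\pi.\tag{1.2}$$

For $s>d/\pi$ the ball consists of continuous functions, and the rates are classical in white noise. See Donoho et al. (1997), Juditsky (1997) and Lepski et al. (1997). The recent bounds of DeVore et al. (2025) and Liautaud et al. (2026), which track the noise level, also require $s>d/\pi$.

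Less is known for $s\le d/\pi$, a range that contains functions with jumps or poles. For $p=2$ and unbounded $f$, Baraud (2002) obtained the usual rate above a threshold in $s$, and Birgé (2004) explained the slower rates that appear below it. Hu et al. (2022) found the $\mathbb L^2$ rate for bounded functions of bounded variation, up to logarithms. Low smoothness under the $\mathbb L^p$ risk has been studied for densities by Goldenshluger and Lepski (2014) and Sart (2021), and for white noise by Lepski (2015). For randomized recovery without noise, see Heinrich (2009) and Krieg et al. (2022).

This paper removes both conditions in (1.2), together with all logarithmic gaps. The minimax risk is of the order of a sum of two explicit terms, one due to the noise and one due to the parts of $f$ that the design misses. The density $g$ need not be known if it is bounded above, and we show that this bound cannot simply be dropped. To our knowledge, the exact rates in this generality for $s\le d/\pi$, and the price of an unknown unbounded design, are new.

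Section 2 presents the function classes and the estimator. Section 3 states and proves the results.

## 2 Methodology

We write $a\lesssim b$ if $a\le Cb$ for a constant independent of $n$, $\sigma$, $f$ and $g$ within the classes considered, and $a\asymp b$ if also $b\lesssim a$. Throughout,
$$\bar s=s/d,\qquad h_j=2^{-jd},\qquad \eta=\sigma^2/n,\qquad \ell=\ln n .$$
The partition of $[0,1]^d$ into dyadic cubes of volume $h_j$ is denoted by $\mathcal D_j$.

### 2.1 Wavelet bases and Besov spaces

Fix an integer $N\ge1$. Let $\omega_j(f,a)$ be the modulus of smoothness of order $N$ of $f$ in $\mathbb L^a([0,1]^d)$, at step $2^{-j}$. For $0<s<N$ and $1\le\pi,r\le\infty$, the ball $B^s_{\pi,r}(R)$ is defined by
$$\|f\|_\pi+\big\|\big(2^{js}\omega_j(f,\pi)\big)_{j\ge0}\big\|_{l_r}\le R .$$
For $p\le q\le\infty$ and $R,C_*>0$, we study
$$\mathcal F=\{f\in B^s_{\pi,r}(R):\ \|f\|_q\le C_*\}.$$
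The choice $q=\infty$ gives the first condition in (1.2). If $\bar s>1/\pi-1/p$, the choice $q=p$ with $C_*$ large gives the whole Besov ball.

We use the isotropic tensor product basis $\{\psi_{j,k}:j\ge\tau-1,\ k\in\Delta_j\}$ built from the wavelets of Cohen et al. (1993) with $N$ vanishing moments. Level $\tau-1$ holds the scaling functions, and $N=1$ gives the Haar basis. The basis is orthonormal, $M_j=\#\Delta_j\asymp h_j^{-1}$, and $|\psi_{j,k}|\lesssim h_j^{-1/2}$. At each level the supports have volume $\lesssim h_j$ and bounded overlap.

For $j\ge\tau$, let $P_j$ be the orthogonal projection on the levels below $j$. Let $S_j$ be the orthogonal projection on the piecewise polynomials of degree less than $N$ on $\mathcal D_j$.

We use the following standard facts (DeVore and Popov, 1988; Cohen, 2003). Both projections are uniformly bounded on $\mathbb L^a$ for $1\le a\le\infty$. For $1\le a<\infty$,
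$$\omega_{j+1}(f,a)\le\omega_j(f,a)\le2^N\omega_{j+1}(f,a),\tag{2.1}$$
$$\|f-S_jf\|_a\lesssim\omega_j(f,a),\qquad\|f-P_jf\|_a\lesssim\omega_j(f,a),\tag{2.2}$$
$$\Big\|\sum_{k\in\Delta_j}u_k\psi_{j,k}\Big\|_a^a\asymp h_j^{1-a/2}\sum_{k\in\Delta_j}|u_k|^a.\tag{2.3}$$
If $f\in B^s_{\pi,r}(R)$, $a\ge\pi$ and $\bar s-1/\pi+1/a>0$, the Besov embedding gives
$$\omega_j(f,a)\lesssim h_j^{\bar s-1/\pi+1/a}.\tag{2.4}$$

### 2.2 The thresholding procedure

Let $c_*>0$ be known. We consider two kinds of design:

- **(A)** $g$ is unknown and $c_*\le g\le c^*$;
- **(B)** $g$ is known and $g\ge c_*$.

Fix $k_0$ such that every polynomial $P$ of degree less than $N$ satisfies $|P|\ge\frac12\sup_{[0,1]^d}|P|$ throughout some cube of $\mathcal D_{k_0}$. This is possible because $\|\nabla P\|_\infty\lesssim\|P\|_\infty$.

The *cells* of $Q\in\mathcal D_j$ are the cubes of $\mathcal D_{j+k_0}$ contained in $Q$. Let $n(Q')$ be the number of design points in $Q'$. Call $Q$ *admissible* if $n(Q')\ge c_*n|Q'|/2$ for each of its cells $Q'$.

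**Definition 2.1.** *Let $J$ be the largest integer with $2^{Jd}\le n$. Let $T$ be the smallest power of two with $T^2\ge\ell$, and put $\mathcal T=\{1,2,4,\dots,T\}$ and $\delta=\kappa\sigma/\sqrt n$, where $\kappa>0$. If $[0,1]^d$ is not admissible, set $\hat f=0$. Otherwise proceed as follows.*

1. *Starting from $[0,1]^d$, split a cube of level less than $J$ whenever all its children are admissible. Call the final cubes leaves.*
2. *On each leaf, fit a polynomial of degree less than $N$ by weighted least squares. An observation in the cell $Q'$ has weight $w_i=2^{-k_0d}/n(Q')$. Denote the resulting function by $\Pi Y$, and put $\hat\beta_{j,k}=\langle\Pi Y,\psi_{j,k}\rangle$.*
3. *Call level $j$ coarse if $M_j<e^{2T}$, and fine otherwise. At a coarse level put $\hat t_j=0$. At a fine level let $\hat t_j$ be the smallest $t\in\mathcal T$ such that*
$$\#\{k:|\hat\beta_{j,k}|>2t\delta\}\ge2M_je^{-t},$$
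*with $\hat t_j=T$ if there is none. Set*
$$\hat f=\sum_{j<J}\sum_{k\in\Delta_j}\hat\beta_{j,k}\,1_{\{|\hat\beta_{j,k}|>2\hat t_j\delta\}}\,\psi_{j,k}.$$

*Under (B), first retain each observation independently with probability $c_*/g(X_i)$. Apply the construction to the retained observations, leaving the value of $n$ unchanged.*

By Jensen's inequality, averaging over the randomization in (B) does not increase the risk.

Regularizing the design before a wavelet transform goes back to Antoniadis et al. (1997) and Kovac and Silverman (2000). Polynomial reproduction at a random local scale is used by Krieg et al. (2022). Step 3 is related to the false discovery rate rule of Abramovich and Benjamini (1996) and to the adaptive thresholds of Juditsky (1997).

## 3 Minimax results over Besov balls

Put $\alpha_1=\bar s/(2\bar s+1)$ and $\epsilon=\pi\bar s+(\pi-p)/2$, with $\epsilon=\infty$ if $\pi=\infty$. Define
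$$\alpha_2=\begin{cases}\dfrac{\bar s-1/\pi+1/p}{2(\bar s-1/\pi)+1},&\bar s\ge1/\pi,\\[2mm] \bar s\pi/p,&\bar s<1/\pi,\end{cases}\qquad
\alpha_3=\begin{cases}\bar s,&\pi\ge p,\\[1mm] \max\Big\{\bar s-\dfrac1\pi+\dfrac1p,\ \bar s\,\dfrac{1/p-1/q}{1/\pi-1/q}\Big\},&\pi<p,\end{cases}$$
and
$$\varphi_n=n^{-\alpha_3p}+\begin{cases}\eta^{\alpha_1p},&\epsilon>0,\\ (\eta\ell)^{\alpha_1p}\,\ell^{(1-\pi/r)_+},&\epsilon=0,\\ (\eta\ell)^{\alpha_2p},&\epsilon<0.\end{cases}$$

**Theorem 3.1.** *Let $1\le p<\infty$, $p\le q\le\infty$, $1\le\pi,r\le\infty$ and $0<s<N$. Assume (A) or (B), and fix $\kappa\ge\kappa_0(p,N,d,c_*)$. There are $c,C>0$ and $n_0$, independent of $\sigma\in[0,1]$ and of $g$, such that for $n\ge n_0$,*
$$c\,\varphi_n\le\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_p^p\le\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p\le C\varphi_n .$$
*The infimum is over all estimators, which may use $g$ and $\mathcal F$. The estimator $\hat f$ does not use $s,\pi,r,q,R,C_*$ or $c^*$.*

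Three comments concern the case $\sigma=1$.

1. The setting of Chesneau (2006) is (B) with $d=1$ and (1.2). There, Theorem 3.1 removes the logarithm when $\epsilon>0$ and $p>\pi$. It also lowers the exponent $(p-\pi/r)_+$ to $(1-\pi/r)_+$ when $\epsilon=0$. The resulting rates are the classical white noise rates.
2. For bounded functions the term $n^{-\alpha_3p}$ never dominates, and every $s>0$ is covered. If $s<d/\pi$ and $\epsilon<0$, the exact order is $(\ln n/n)^{s\pi/d}$.
3. If $q<\infty$, $\pi<p$ and $s<d/\pi$, then $\varphi_n\asymp n^{-p(\alpha_1\wedge\alpha_3)}$. The elbow moves from $\epsilon=0$ to $\alpha_1=\alpha_3$, and no logarithm occurs, even at the elbow. For $p=2$ this slowdown is the phenomenon of Baraud (2002) and Birgé (2004). See Sart (2021) for its counterpart in density estimation.

The same proof settles the logarithm left open by Hu et al. (2022). Write $\mathrm{TV}(f)$ for the total variation of $f$ on $(0,1)^d$.

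**Corollary 3.1.** *Let $d\ge2$ and $\sigma=1$, and assume (A) or (B). The minimax squared $\mathbb L^2$ risk over $\{f:\mathrm{TV}(f)\le R,\ \|f\|_\infty\le C_*\}$ is of order $(\ln n/n)^{1/d}$. It is attained by $\hat f$ with $N=1$ and $\kappa$ large enough.*

Our second theorem concerns designs that are both unknown and unbounded. For $1\le b<\infty$ and $c_*<1<c^*$, let $\mathcal G_b$ be the set of densities with $g\ge c_*$ and $\|g\|_b\le c^*$.

**Theorem 3.2.** *Let $d=\sigma=1$, $q=\infty$, $1\le p<\infty$, $\pi,r\ge1$ and $0<s<1/\pi$. Put*
$$\alpha_4=\frac{s\pi}{p}\cdot\frac{b-1}{b-s\pi}.$$
*Then*
$$\inf_{\tilde f}\ \sup_{g\in\mathcal G_b}\ \sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_p^p=n^{-p(\alpha_1\wedge\alpha_4)+o(1)}.$$
*Version (A) of $\hat f$, with $\kappa\ge\kappa_0$, attains this exponent without knowing $b$. For $b=1$ the left side is bounded away from zero.*

For a known $g\in\mathcal G_b$, Theorem 3.1 gives the same formula with $s\pi/p$ in place of $\alpha_4$. For example, take $p=b=2$, $\pi=1$ and $s=1/2$. The risk is $n^{-1/2+o(1)}$ when $g$ is known and $n^{-1/3+o(1)}$ when it is not. That the law of an ancillary design can matter was stressed, in another problem, by Robins and Ritov (1997). We do not determine the subpolynomial factor in Theorem 3.2.

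### 3.1 Proofs

**Preliminary remarks.** We take $n$ large. In the upper bounds under (B), the design means the retained points, and $g$ denotes their subprobability density, which equals $c_*$.

Let $\mathbb E'$ be the expectation restricted to the event that $[0,1]^d$ is admissible. Given the design, $\Pi$ is linear, so $\Pi Y=\Pi f+\sigma\Pi z$. Define
$$g_j(x)=\frac{g(x)\,|Q'|}{\int_{Q'}g},\qquad x\in Q'\in\mathcal D_{j+k_0}.$$
The design enters the upper bounds only through the next proposition, whose proof is deferred to the end.

**Proposition 3.1.** *Suppose $g\ge c_*$. The unit cube is admissible except with probability $O(e^{-cn})$. When it is admissible, $\langle\Pi z,u\rangle$ is, given the design, centered Gaussian with variance at most $C_1\|u\|_2^2/n$, where $C_1=C_1(N,d,c_*)$. For $1\le a<\infty$ and $f\in\mathbb L^a$,*
$$\mathbb E'\|\Pi f-f\|_a^a\lesssim\sum_{j=0}^Je^{-cnh_j}\int|f-S_jf|^a(1+g_j).\tag{3.1}$$
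*In particular, under (A) or (B),*
$$\mathbb E'\|\Pi f-f\|_a^a\lesssim\omega_J(f,a)^a.\tag{3.2}$$

Inequality (3.2) serves twice. With $a=p$ it bounds the cost of estimating $\Pi f$ instead of $f$. With $a=\pi\wedge p$ it shows that $\Pi f$ inherits the regularity of $f$ in expectation. We therefore never need the averages of $f(X_i)$ to concentrate, which is why $f$ may be unbounded.

We also need three lemmas.

**Lemma 3.1.** *Let $y=\theta+\xi\in\mathbb R^M$, where*
$$\max_k|\xi_k|\le T,\qquad\#\{k:|\xi_k|>t\}\le Me^{-t}\quad(t\in\mathcal T).\tag{3.3}$$
*Let $\hat t$ be the smallest $t\in\mathcal T$ with $\#\{k:|y_k|>2t\}\ge2Me^{-t}$, or $T$ if there is none. Put $e_k=y_k1_{\{|y_k|>2\hat t\}}-\theta_k$. Then $\max_k|e_k|\le3T$ and, for every $a\ge1$,*
$$\sum_k|e_k|^a\le C_a\min\Big\{M,\ \sum_k(|\theta_k|\wedge T)^a\Big\}.$$

*Proof.* A kept coordinate has $e_k=\xi_k$. A discarded one has $|e_k|=|\theta_k|\le3T$, hence $|e_k|\le3(|\theta_k|\wedge T)$.

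Let $t\in\mathcal T$ and $|e_k|>3t$. Then either $|\xi_k|>t$, or $k$ is discarded and $|y_k|>2t$. The second case requires $t<\hat t$, so it concerns fewer than $2Me^{-t}$ indices. Therefore
$$\sum_k|e_k|^a\le3^aM+\sum_{t\in\mathcal T}(6t)^a\,3Me^{-t}\le C_aM.$$

For the other bound, only the kept coordinates remain. If $\hat t=T$, they satisfy $|\theta_k|>T\ge|e_k|$. If $\hat t<T$, their number $K$ is at least $2Me^{-\hat t}$, so by (3.3) at least $K/2$ of them have $|\theta_k|>\hat t$. Hence
$$\sum_{k\text{ kept}}|\xi_k|^a\le K\hat t^a+\sum_{t\in\mathcal T,\ t\ge\hat t}(2t)^aMe^{-t}\le C_aK\hat t^a\le2C_a\sum_k(|\theta_k|\wedge T)^a.\qquad\square$$

The next lemma is a form of the inequality of Temlyakov (1998).

**Lemma 3.2.** *If $1\le a<p$ and $(u_{j,k})$ is a finite family with $|u_{j,k}|\le\lambda$, then*
$$\Big\|\sum u_{j,k}\psi_{j,k}\Big\|_p^p\lesssim\lambda^{p-a}\sum h_j^{1-p/2}|u_{j,k}|^a.$$

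*Proof.* Let $\Lambda_i=\{(j,k):2^{-i-1}\lambda<|u_{j,k}|\le2^{-i}\lambda\}$. By bounded overlap and geometric growth, $\sum_{\Lambda_i}|\psi_{j,k}(x)|$ is at most a constant times the largest $h_j^{-1/2}$ for which $(j,k)\in\Lambda_i$ and $x\in\operatorname{supp}\psi_{j,k}$. Thus
$$\Big\|\sum_{\Lambda_i}u_{j,k}\psi_{j,k}\Big\|_p^p\lesssim(2^{-i}\lambda)^p\sum_{\Lambda_i}h_j^{1-p/2}\lesssim(2^{-i}\lambda)^{p-a}\sum h_j^{1-p/2}|u_{j,k}|^a.$$
Take $p$-th roots and sum over $i\ge0$. $\square$

**Lemma 3.3.** *For $j$ in a finite set, let $A_j>0$, let $L_j\ge1$ be an integer, and let $v_j$ be a positive integer multiple of $h_j$. Suppose that, for a constant $C_0$:*

1. *$\sum_jL_jv_j\le1/2$;*
2. *$\|(A_jh_j^{-\bar s}v_j^{1/\pi})_j\|_{l_r}\le C_0$ and $\|(A_jv_j^{1/q})_j\|_{l_q}\le C_0$;*
3. *for each $j$, either $nh_jA_j^2\le C_0\sigma^2\ln(2L_j)$, or $L_j=1$ and $nh_j\le1/4$.*

*Then, for every density $g$, the minimax risk over $\mathcal F$ is $\gtrsim\sum_jA_j^pv_j$.*

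*Proof.* The cubes of $\mathcal D_j$ with $g$-mass above $2h_j$ have total volume less than $1/2$. By condition 1, working from coarse to fine, we can choose $v_j/h_j$ groups of $L_j$ cubes of $\mathcal D_j$, each cube of mass at most $2h_j$, with all chosen cubes disjoint.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$, and let $\chi_Q$ be its rescaling to $Q$. Independently in each group, pick a cube $Q$ and a sign uniformly, and place the bump $\pm c_1A_j\chi_Q$. Let $f_j$ be the sum of the bumps of level $j$, and let $f=\sum_jf_j$. Then
$$\omega_i(f_j,\pi)\lesssim c_1\,(1\wedge2^{(j-i)N})\,A_jv_j^{1/\pi}.$$
Since $0<s<N$, condition 2 and Young's inequality give $f\in\mathcal F$ for small $c_1$.

Fix a group of level $j$ and condition on all the others. On the union of its cubes, the $2L_j$ candidates for $f$ are at mutual $\mathbb L^p$ distance $\gtrsim A_jh_j^{1/p}$.

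In the first case of condition 3, the Kullback divergences between the candidates are at most $4c_1^2nh_jA_j^2/\sigma^2\le\frac18\ln(2L_j)$ for small $c_1$. Every test then has average error at least $1/4$, by Fano's inequality if $L_j\ge2$ and by Pinsker's if $L_j=1$. In the second case the cube contains no design point with probability at least $1/2$, and the same conclusion holds.

Each group therefore contributes $\gtrsim A_j^ph_j$ to the Bayes risk. These contributions add because the groups are disjoint. $\square$

**Proof of Theorem 3.1: upper bound.** The event that the unit cube is not admissible contributes $O(e^{-cn})$, which is negligible because $\varphi_n\ge n^{-Np}$. Outside it, write
$$\hat f-f=\mathcal U+\mathcal V,\qquad\mathcal U=P_J\Pi f-f,\qquad\mathcal V=\hat f-P_J\Pi f.$$

When $\pi<p$, put
$$\zeta=\min\Big\{\frac1\pi-\bar s,\ \frac{\bar s\pi}{q-\pi}\Big\},\qquad\gamma(a)=\bar s\pi-\zeta(a-\pi),\qquad\zeta_0=\zeta\wedge0=\Big(\frac1\pi-\bar s\Big)\wedge0 .$$
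Direct computation gives
$$\gamma(p)=\alpha_3p,\qquad\frac{\bar s\pi-\zeta_0(p-\pi)}{1-2\zeta_0}=\alpha_2p.\tag{3.4}$$
For $f\in\mathcal F$ we have
$$\omega_j(f,a)^a\lesssim h_j^{\gamma(a)},\qquad\pi\le a\le p.\tag{3.5}$$
Indeed, $\gamma(a)$ is the larger of two exponents. The first is $\bar s\pi(q-a)/(q-\pi)\ge0$, read as $\bar s\pi$ if $q=\infty$, and it follows from Hölder's inequality between $\mathbb L^\pi$ and $\mathbb L^q$. The second is $a(\bar s-1/\pi)+1$. If it is strictly larger, it is positive and (2.4) applies.

• **Bound for $\mathcal U$.** Write $\mathcal U=P_J(\Pi f-f)+(P_Jf-f)$. By (2.2) and (3.2),
$$\mathbb E'\|\mathcal U\|_p^p\lesssim\omega_J(f,p)^p\lesssim n^{-\alpha_3p}.$$
The last step uses (3.5) if $\pi<p$, and $\omega_J(f,p)\le\omega_J(f,\pi)$ otherwise. If $\sigma=0$ then $\mathcal V=0$, so assume $\sigma>0$ from now on.

• **Reduction of $\mathcal V$.** Put
$$\beta^*_{j,k}=\langle\Pi f,\psi_{j,k}\rangle,\qquad\xi_{j,k}=(\hat\beta_{j,k}-\beta^*_{j,k})/\delta,\qquad\kappa'=\kappa^2/(2C_1).$$
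Choose $\kappa_0$ so that $\kappa'\ge2Np+5$. Let $\Omega$ be the event that $|\xi_{j,k}|\le T$ for all $j<J$ and all $k$, and that (3.3) holds at every fine level.

Condition on the design. Applying Proposition 3.1 to the signed sums of the $\psi_{j,k}$ over a set $S\subset\Delta_j$ gives
$$\mathbb P(|\xi_{j,k}|>t\text{ for all }k\in S)\le(2e^{-\kappa't^2})^{\#S}.$$
At a fine level, for $t\in\mathcal T$, the integer $m=\lfloor M_je^{-t}\rfloor+1$ satisfies $m\ge e^T\ge\ell$. Hence
$$\mathbb P\big(\#\{k:|\xi_{j,k}|>t\}\ge m\big)\le\Big(\frac{2eM_j}{m}e^{-\kappa't^2}\Big)^m\le e^{-(\kappa'-3)m}\le n^{3-\kappa'}.$$
There are at most $n$ coefficients, so a union bound gives $\mathbb P(\Omega^c)\lesssim n^{4-\kappa'}$.

Every coefficient of $\mathcal V$ is at most $\delta(|\xi_{j,k}|+2T)$ in absolute value. Thus $\|\mathcal V\|_\infty\lesssim\max|\xi_{j,k}|+T$, whose conditional moment of order $2p$ is $O(n)$. By the Cauchy–Schwarz inequality,
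$$\mathbb E'\|\mathcal V\|_p^p1_{\Omega^c}\lesssim n^{-Np}.$$

On $\Omega$, the coarse levels of $\mathcal V$ have supremum norm $\lesssim\delta Te^T\lesssim\eta^{\alpha_1}$, since $\eta\le1/n$, $\alpha_1<1/2$ and $Te^T=n^{o(1)}$. Also $\eta^{\alpha_1p}\lesssim\varphi_n$, because $\alpha_2<\alpha_1$ when $\epsilon<0$.

It remains to bound
$$W=\mathbb E'\Big\|\sum_{j\text{ fine}}\mathcal V_j\Big\|_p^p1_\Omega,$$
where $\mathcal V_j$ is level $j$ of $\mathcal V$. On $\Omega$, Lemma 3.1 applies with $\theta_k=\beta^*_{j,k}/\delta$. Splitting $\Pi f=f+(\Pi f-f)$ and using (2.1)–(2.3) and (3.2), we get
$$\mathbb E'\,h_j^{1-a/2}\sum_k|\beta^*_{j,k}|^a\lesssim\omega_j(f,a)^a,\qquad\tau\le j<J,\quad1\le a\le p.\tag{3.6}$$

• **Bound for $W$ when $\epsilon>0$.** Replacing $\pi$ by $\pi\wedge p$ preserves $\epsilon>0$, so assume $\pi\le p$. Take $a>p$ so large that $\vartheta=(a-p)/(a-\pi)$ satisfies $\vartheta\pi(\bar s+1/2)>p/2$. Lemma 3.1 and Hölder's inequality between $l_\pi$ and $l_a$ give
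$$M_j^{-1}\sum_k|e_k|^p\lesssim\Big(1\wedge M_j^{-1}\sum_k|\theta_k|^\pi\Big)^\vartheta.$$
By (2.3), (3.6) and Jensen's inequality,
$$\big(\mathbb E'\|\mathcal V_j\|_p^p1_\Omega\big)^{1/p}\lesssim\delta h_j^{-1/2}\Big(1\wedge\frac{h_j^{\bar s+1/2}}{\delta}\Big)^{\vartheta\pi/p}.$$
The right side decreases geometrically on both sides of the level where $h_j^{\bar s+1/2}\asymp\delta$. Minkowski's inequality gives $W\lesssim\delta^{2\alpha_1p}\asymp\eta^{\alpha_1p}$.

• **Bound for $W$ when $\epsilon\le0$.** Now $\pi<p$. Put $\lambda=\delta T\asymp(\eta\ell)^{1/2}$ and let $\pi\le a<p$. Lemmas 3.1 and 3.2, followed by (3.6), give
$$W\lesssim\lambda^{p-a}\sum_{j\text{ fine}}h_j^{1-p/2}\,\mathbb E'\sum_k(|\beta^*_{j,k}|\wedge\lambda)^a\lesssim\sum_{\tau\le j<J}\ \min_{u\in\{\pi,a\}}(\lambda h_j^{-1/2})^{p-u}\,\omega_j(f,u)^u.\tag{3.7}$$

∘ *Case $\epsilon=0$.* Here $(p-\pi)/2=\bar s\pi=\alpha_1p$. Taking $u=\pi$ gives
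$$W\lesssim\lambda^{p-\pi}\sum_{j<J}\big(2^{js}\omega_j(f,\pi)\big)^\pi\lesssim(\eta\ell)^{\alpha_1p}\ell^{(1-\pi/r)_+}.$$

∘ *Case $\epsilon<0$, $\zeta>0$.* Taking $u=\pi$ and using $\gamma(p)<\bar s\pi$ gives
$$W\lesssim\lambda^{p-\pi}\sum_{j<J}h_j^\epsilon\lesssim\ell^{(p-\pi)/2}n^{-\bar s\pi}\lesssim n^{-\alpha_3p}.$$

∘ *Case $\epsilon<0$, $\zeta\le0$.* By (3.5), the term of (3.7) with exponent $u$ is
$$\lesssim h_j^{\gamma(p)}\big(\lambda h_j^{\zeta-1/2}\big)^{p-u}.$$
For $u=\pi$ the total power of $h_j$ is $\epsilon<0$. For $u=a$ it is positive if $a$ is close to $p$, since $\gamma(p)\ge\bar s\pi>0$. Let $h_*=\lambda^{2/(1-2\zeta)}$, and use $u=\pi$ when $h_j\ge h_*$ and $u=a$ otherwise. Both sums are geometric. As $\zeta=\zeta_0$, (3.4) gives
$$W\lesssim h_*^{\gamma(p)}\asymp(\eta\ell)^{\alpha_2p}.$$

This proves the upper bound. $\square$

**Proof of Theorem 3.1: lower bound.** We apply Lemma 3.3 four times. The first three constructions use one level, whose index we omit. Only the first is needed if $\sigma=0$.

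• **Bumps missed by the design.** Take $L=1$ and $h\asymp1/n$ with $nh\le1/4$. If $\pi\ge p$, take $A=h^{\bar s}$ and $v=1/2$.

If $\pi<p$, take $A=h^{-\zeta}$ and $v\asymp h^{(\bar s+\zeta)\pi}$. This choice of $v$ is possible because $0<(\bar s+\zeta)\pi\le1$. The $l_q$ condition follows from $\zeta\le\bar s\pi/(q-\pi)$. In both cases $A^pv\asymp n^{-\alpha_3p}$.

• **Dense bumps.** Take $L=1$, $h^{2\bar s+1}\asymp\eta$, $A=h^{\bar s}$ and $v=1/2$. This gives $\eta^{\alpha_1p}$, whatever the sign of $\epsilon$.

• **Sparse bumps, $\epsilon<0$.** Take
$$h^{1-2\zeta_0}\asymp\eta\ell,\qquad A=h^{-\zeta_0}\le1,\qquad v\asymp h^{(\bar s+\zeta_0)\pi},\qquad L=\lfloor1/(2v)\rfloor.$$
Since $\eta\le1/n$, we have $\ln(2L)\gtrsim\ell$, while $nhA^2\asymp\sigma^2\ell$. By (3.4), $A^pv\asymp(\eta\ell)^{\alpha_2p}$.

• **Bumps at many levels, $\epsilon=0$.** Put $x=\eta\ell$, and fix $u_1,u_2$ with
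$$\frac1{2\bar s+1}<u_1<u_2<\frac1{1-2\zeta_0}.$$
There are $\gtrsim\ell$ levels with $x^{u_2}\le h_j\le x^{u_1}$. Select $H$ of them, with $H=1$ if $r\le\pi$ and $H\asymp\ell$ otherwise. Take
$$A_j=(x/h_j)^{1/2}\le1,\qquad v_j\asymp H^{-\pi/r}\big(h_j^{\bar s}/A_j\big)^\pi.$$
The choice of $u_1$ and $u_2$ gives $v_j\lesssim x^{c}$ and $v_j/h_j\gtrsim H^{-\pi/r}x^{-c}\to\infty$ for some $c>0$. We can therefore round $v_j$ to a multiple of $h_j$ and take $L_j=\lfloor n^{c/2}\rfloor$. All conditions of the lemma hold, and
$$\sum_jA_j^pv_j\asymp x^{(p-\pi)/2}H^{1-\pi/r}\asymp(\eta\ell)^{\alpha_1p}\ell^{(1-\pi/r)_+}.\qquad\square$$

**Proof of Corollary 3.1.** Take $s=\pi=r=1$, $p=2$ and $q=\infty$. The functions in Lemma 3.3 have total variation $\lesssim c_1\sum_jA_jh_j^{-1/d}v_j$, so the constructions above give the lower bound.

For the upper bound, the first-order modulus satisfies $\omega_j(f,a)^a\lesssim2^{-j}$ for $1\le a\le2$. This is (3.5) with $\zeta=0$. If $d\ge3$, then $\epsilon<0$ and the proof above applies unchanged.

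If $d=2$, only $W$ needs a new bound. Cohen et al. (1999) proved that at most $C\,\mathrm{TV}(f)/t$ of the Haar wavelet coefficients $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$ exceed $t$ in absolute value. Parseval's identity, Lemma 3.1 and (3.2) then give
$$W\lesssim\sum_{j\ge\tau,\,k}(|\beta_{j,k}|\wedge\lambda)^2+\lambda\sum_{j<J}2^j\,\mathbb E'\|\Pi f-f\|_1\lesssim\lambda\asymp(\ell/n)^{1/2}.\qquad\square$$

**Proof of Theorem 3.2.** Put $\pi'=\pi\wedge p$.

• **Upper bound.** We first estimate the integral in (3.1). Let $K=2^I$ with $I\ge0$, and let $d\nu=g_j1_{\{g_j\le K\}}dx$. Each interval of $\mathcal D_j$ has $\nu$-mass at most $h_j$. Hence a piecewise polynomial $u$ of degree less than $N$ on $\mathcal D_{j+i}$ satisfies $\int|u|^\pi d\nu\lesssim2^i\|u\|_\pi^\pi$. Write
$$f-S_jf=\sum_{i=1}^I(S_{j+i}f-S_{j+i-1}f)+(f-S_{j+I}f).$$
By (2.2) and $s<1/\pi$,
$$\|f-S_jf\|_{\mathbb L^\pi(\nu)}\lesssim\sum_{i=1}^I2^{i/\pi}(2^{-i}h_j)^s+K^{1/\pi}(h_j/K)^s\lesssim K^{1/\pi-s}h_j^s.$$
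Since $g_j\le g/c_*$, we also have $\int_{\{g_j>K/2\}}g_j\lesssim K^{1-b}$.

Let $E_1=\{g_j\le1\}$ and $E_K=\{K/2<g_j\le K\}$ for $K\ge2$. Using the boundedness of $f-S_jf$ if $p\ge\pi$, and Hölder's inequality otherwise, we obtain
$$\int_{E_K}|f-S_jf|^pg_j\lesssim\big(K^{1-s\pi}h_j^{s\pi}\big)^{\pi'/\pi}\big(K^{1-b}\big)^{1-\pi'/\pi}.$$
The right side is monotone in $K$. It equals $h_j^{s\pi'}$ at $K=1$ and $h_j^{\alpha_4p}$ at $K_*=h_j^{-s\pi/(b-s\pi)}$. The set $\{g_j>K_*/2\}$ contributes $\lesssim K_*^{1-b}=h_j^{\alpha_4p}$. Summing over the $O(\ell)$ dyadic values $K\le K_*$ and applying (3.1), we get
$$\mathbb E'\|\Pi f-f\|_p^p+\|P_Jf-f\|_p^p\lesssim\ell\,(n^{-s\pi'}+n^{-\alpha_4p}).$$
This bounds $\mathcal U$.

The reduction of $\mathcal V$ to $W$ used only $g\ge c_*$. Let $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$ and $\lambda=\delta T$. The triangle inequality over levels, (2.3) and Lemma 3.1 with $a=p$ give
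$$W\lesssim\ell^p\Big(\mathbb E'\|\Pi f-f\|_p^p+\max_{\tau\le j<J}h_j^{1-p/2}\sum_k(|\beta_{j,k}|\wedge\lambda)^p\Big).$$
The quantity under the maximum is
$$\lesssim\min\big\{(\lambda h_j^{-1/2})^p,\ (\lambda h_j^{-1/2})^{p-\pi'}h_j^{s\pi'}\big\}.$$
Use the first bound when $h_j\ge n^{-1/(2s+1)}$. For $1/n\le h_j\le n^{-1/(2s+1)}$ use the second, which is monotone in $h_j$. The maximum is then $\lesssim\ell^{p/2}(n^{-\alpha_1p}+n^{-s\pi'})$. Since $s\pi'\ge p(\alpha_1\wedge\alpha_4)$, the upper bound follows.

• **Lower bound.** Dense bumps with $g=1$ give $n^{-\alpha_1p}$. It suffices to prove a lower bound of order $n^{-(1+\rho)\alpha_4p}$ for every $\rho>0$. This also covers the assertion for $b=1$.

We use Poisson mixtures with matching moments, as Wu and Yang (2019) do for support size. Moment conditions on rough designs also appear in Aronow and Lopatto (2026), for variance estimation.

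∘ *The two priors.* Put
$$K=n^{(1+\rho)s\pi/(b-s\pi)},\qquad h=K^{-1}n^{-1-\rho},\qquad V=h\lfloor c_2K^{1-b}/h\rfloor,$$
with $c_2$ small. Since $\alpha_4p<1$, we have $V/h\to\infty$ and $V\asymp n^{-(1+\rho)\alpha_4p}$.

Fix an integer $m$. Let $x_0=1$ and $x_i=iK$ for $1\le i\le m$, and let $\mathcal L_1,\dots,\mathcal L_m$ be the Lagrange polynomials of the nodes $x_1,\dots,x_m$. Set $a_0=1$ and $a_i=-\mathcal L_i(1)/x_i$. Then $|a_i|\le C_m/K$ for $i\ge1$, and interpolation of $x^{k-1}$ at the point $1$ gives
$$\sum_{i=0}^ma_ix_i^k=0,\qquad1\le k\le m.\tag{3.8}$$

Divide $U=[0,V]$ into intervals of length $h$. Independently for each interval, draw an index $i$ with probability $|a_i|/Z$, where $Z=\sum_i|a_i|$, and set $G=x_i$ on that interval. Set $G=1$ outside $U$. Let $S$ be the union of the intervals whose index has $a_i<0$. Under both priors $g=G/\int G$. The regression function is
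$$f_0=A1_S\quad\text{under the first prior},\qquad f_1=A1_{U\setminus S}\quad\text{under the second},$$
where $A>0$ is a small constant.

By Markov's inequality, the event $\mathcal E=\{|\{G>1\}|\le C'_mV/K\}$ has probability at least $9/10$ for a suitable $C'_m$. On $\mathcal E$,
$$1\le\int G\le1+CV,\qquad\int G^b\le1+CK^{b-1}V,$$
so $g\in\mathcal G_b$ for small $c_2$.

Next, $\omega_j(1_S,\pi)^\pi\lesssim|S|\,(1\wedge2^{-j}/h)$. Since $s<1/\pi$, the Besov norm of $1_S$ on $\mathcal E$ is $\lesssim(V/K)^{1/\pi}h^{-s}\lesssim1$. Likewise, that of $1_U$ is $\lesssim V^{1/\pi-s}\le1$. Thus $f_0,f_1\in\mathcal F$ on $\mathcal E$ for small $A$.

∘ *The priors cannot be distinguished.* Consider a Poisson process of intensity $2nG$, with each point marked by the exact value of $f$. It has at least $n$ points with probability $1-o(1)$, uniformly in $G$. Selecting $n$ of them at random and adding noise produces the sample (1.1). It is therefore enough to compare the two laws of the marked process.

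These laws agree outside $U$ and factor over the intervals of $U$. In an interval, the positions are uniform given their number, all points have the same mark, and changing the prior exchanges the marks $0$ and $A$. The total variation distance for one interval is thus
$$\sum_{k\ge1}\frac1Z\Big|\sum_{i=0}^ma_i\,e^{-2nhx_i}\frac{(2nhx_i)^k}{k!}\Big|\le\sum_{l>m}\frac{(4mnhK)^l}{l!}\lesssim n^{-\rho(m+1)}.$$
Here we expanded the exponential and cancelled the terms of degree at most $m$ by (3.8). There are at most $1/h$ intervals, and $1/h$ is a power of $n$ that does not depend on $m$. For large $m$, the total variation distance between the two sample laws tends to zero.

∘ *Conclusion.* Given an estimator $\tilde f$, decide for the first prior when $\|\tilde f\|_p\le AV^{1/p}/2$. On $\mathcal E$ we have $|S|=o(V)$, so a wrong decision implies $\|\tilde f-f\|_p\ge AV^{1/p}/4$. Under one of the priors, a wrong decision and $\mathcal E$ occur together with probability at least $2/5-o(1)$. The maximal risk is therefore $\gtrsim V$. $\square$

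**Proof of Proposition 3.1.** Let $Q'$ be a dyadic cube and $n\ge4$. By Chernoff's inequality, the probability that $Q'$ contains fewer than $c_*n|Q'|/2$ of $n-1$ given design points is at most $e^{-cn|Q'|}$. A union bound over the cells of the unit cube proves the first assertion.

• **Stability of the fit.** Let $Q$ be a leaf, which is admissible by construction. Its weights sum to one, each cell has total weight $2^{-k_0d}$, and $w_i\le2/(c_*n|Q|)$. By the choice of $k_0$,
$$\sup_Q|P|^2\lesssim\sum_{X_i\in Q}w_iP(X_i)^2$$
for polynomials $P$ of degree less than $N$. The fit is therefore unique. Expanding it in an orthonormal basis for these weights gives
$$\Pi y(x)=\sum_{X_i\in Q}w_i\,\mathcal K_Q(x,X_i)\,y_i\quad(x\in Q),\qquad\sup_{Q\times Q}|\mathcal K_Q|\lesssim1.\tag{3.9}$$

• **The variance.** By (3.9) and the Cauchy–Schwarz inequality, the conditional variance of $\langle\Pi z,u\rangle$ is
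$$\sum_Q\sum_{X_i\in Q}w_i^2\Big(\int_Q\mathcal K_Q(x,X_i)u(x)\,dx\Big)^2\lesssim\sum_Q\Big(\max_{X_i\in Q}w_i\Big)|Q|\int_Qu^2\lesssim\frac{\|u\|_2^2}{n}.$$

• **The approximation error.** Let $Q\in\mathcal D_j$ and $u=f-S_jf$. The fit reproduces polynomials. If $Q$ is a leaf, (3.9) and Jensen's inequality give
$$\int_Q|\Pi f-f|^a\lesssim\int_Q|u|^a+\sum_{Q'\text{ cell of }Q}\frac{|Q'|}{n(Q')}\sum_{X_i\in Q'}|u(X_i)|^a.\tag{3.10}$$

For $j<J$, let $\mathcal A_{Q,i}$ be the event that some cube $Q''\in\mathcal D_{j+k_0+1}$ inside $Q$ contains fewer than $c_*n|Q''|/2$ of the points other than $X_i$. For $j=J$, let $\mathcal A_{Q,i}$ be the sure event. In both cases $\mathcal A_{Q,i}$ contains the event that $Q$ is a leaf, is independent of $X_i$, and has probability $\lesssim e^{-cnh_j}$.

Given $X_i=x\in Q'$, we have $n(Q')=1+B$, where $B$ is binomial with parameters $n-1$ and $\int_{Q'}g$. Moreover,
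$$\mathbb E(1+B)^{-2}\le\mathbb E\frac2{(B+1)(B+2)}\le2\Big(n\int_{Q'}g\Big)^{-2}.$$
The Cauchy–Schwarz inequality yields
$$\mathbb E\Big[\frac{1_{\{Q\text{ is a leaf}\}}}{n(Q')}\ \Big|\ X_i=x\Big]\lesssim\frac{e^{-cnh_j/2}}{n\int_{Q'}g}.$$
Multiply by $|Q'|\,|u(x)|^ag(x)$, integrate over $Q'$, and sum over $i$ and over the cells. Together with (3.10), this gives
$$\mathbb E\Big[1_{\{Q\text{ is a leaf}\}}\int_Q|\Pi f-f|^a\Big]\lesssim e^{-cnh_j/2}\int_Q|u|^a(1+g_j).$$
Summing over $Q$ and $j$ proves (3.1).

Under (A) we have $g_j\le c^*/c_*$, and under (B) we have $g_j=1$. By (2.1) and (2.2), the right side of (3.1) is then at most a constant times
$$\omega_J(f,a)^a\sum_{i\ge0}e^{-c2^{id}}2^{iNa}.$$
The series converges, which proves (3.2). $\square$

## References

Abramovich, F. and Benjamini, Y. (1996). Adaptive thresholding of wavelet coefficients. *Comput. Statist. Data Anal.*, 22:351–361.

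Antoniadis, A., Grégoire, G., and Vial, P. (1997). Random design wavelet curve smoothing. *Statist. Probab. Lett.*, 35:225–232.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Statist.*, 6:127–146.

Birgé, L. (2004). Model selection for Gaussian regression with random design. *Bernoulli*, 10:1039–1051.

Chesneau, C. (2006). Regression in random design and wavelet block thresholding. Preprint, Université Paris VI.

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Statist.*, 1:331–346.

Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*. Elsevier.

Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1:54–81.

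Cohen, A., DeVore, R., Petrushev, P., and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 121:587–628.

DeVore, R., Nowak, R., Parhi, R., Petrova, G., and Siegel, J. (2025). Optimal recovery meets minimax estimation. Preprint.

DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305:397–414.

Donoho, D., Johnstone, I., Kerkyacharian, G., and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, 183–218. Springer.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

Heinrich, S. (2009). Randomized approximation of Sobolev embeddings, II. *J. Complexity*, 25:455–472.

Hu, A., Green, A., and Tibshirani, R. (2022). The Voronoigram: minimax estimation of bounded variation functions from scattered data. Preprint.

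Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.*, 6:1–25.

Kovac, A. and Silverman, B. (2000). Extending the scope of wavelet regression methods by coefficient-dependent thresholding. *J. Amer. Statist. Assoc.*, 95:172–183.

Krieg, D., Novak, E., and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 91:2715–2738.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.*, 43:1178–1242.

Lepski, O., Mammen, E., and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947.

Liautaud, P., Gaillard, P., and Wintenberger, O. (2026). High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747.

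Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319.

Sart, M. (2021). Minimax bounds for Besov classes in density estimation. *Electron. J. Statist.*, 15:3184–3216.

Temlyakov, V. (1998). The best $m$-term approximation and greedy algorithms. *Adv. Comput. Math.*, 8:249–265.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883.
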